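# A Short Proof of the Error Bound for Alternating SDP Block Bi-clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Block bi-clustering asks for the row and column partitions hidden in a noisy checkerboard matrix. A recent algorithm estimates the two membership matrices by solving semidefinite programs (SDPs) in alternation, and its main theorem bounds their Frobenius errors by $O(1/\sqrt n)$ and $O(1/\sqrt m)$. We give a short, self-contained proof of this theorem. One scalar controls both errors, and completing a square bounds that scalar at every feasible pair of matrices. The proof needs no dual certificate, no preliminary one-step error bound and no recursion for the errors. It covers the full and low-rank algorithms under Gaussian or Bernoulli noise, with explicit constants and a better dependence on the separation between clusters.

## 1 Introduction

Bi-clustering groups the rows and the columns of a data matrix at the same time, for example the genes and the samples of an expression study (Cheng & Church, 2000). In its block form, the mean of the matrix is constant on each product of a row cluster and a column cluster.

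SDP relaxation is one route to clustering methods with guarantees. Peng & Wei (2007) relaxed $K$-means in this way. Mixon et al. (2017), adapting Guédon & Vershynin (2016), bounded the Frobenius error of that relaxation, and Meilă & Zhang (2021) used it to control all clusterings with a good objective value. For bi-clustering, Ames (2014) proved recovery results for a different SDP.

This note concerns the alternating SDP algorithm of Anonymous (n.d.) and the main result of that paper, Theorem 3, which bounds the error after any number of iterations. The only earlier proof we know is the original one. It constructs a dual certificate for the noiseless problem, derives a curvature inequality, bounds the error of the first step, and uses that error to bound the objective gap. It then obtains two coupled quadratic inequalities for consecutive row and column errors and solves them by induction.

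We work instead with the single quantity $d^2=\langle M,M-UMV\rangle$, where $M$ is the signal and $(U,V)$ is any feasible pair. Both errors are at most a multiple of $d$. The residual $M-UMV$ has low rank and Frobenius norm at most $d$, so its inner product with the noise is also at most a multiple of $d$. This leaves one quadratic inequality in one unknown. The outcome is the following.

- The two inequalities of the main theorem hold at every feasible pair, however it was computed.
- The algorithm enters only through a short bound on the objective gap, which gives the rates $O(1/\sqrt n)$ and $O(1/\sqrt m)$.
- For noise level $\sigma$, separation $\Delta$ and largest mean $c_{\max}$, the factor $\sigma\max(c_{\max},\sigma)/\Delta^2$ in these rates improves to $\sigma/\Delta$.

Several ingredients are borrowed, and we prove each where it is used. The curvature inequality (11) is essentially Lemma 1 of Anonymous (n.d.), whose one-sided form goes back to Mixon et al. (2017). The identity in (13) appears in the proof of Lemma 2 of Anonymous (n.d.). Using the fact that a difference of two rank-$K$ matrices has rank at most $2K$ is a standard device in spectral clustering (McSherry, 2001; see also Awasthi & Sheffet, 2012, Fact 1.1). Our contribution is to measure the noise against $d$, which removes the coupling between the two errors.

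Sections 2 and 3 recall the model and the algorithm. Section 4 states the results, and Appendices A and B contain the complete proofs.

## 2 The bi-clustering problem and its SDP relaxation

### 2.1 Block model

We observe $X=M+N\in\mathbb R^{n\times m}$. The rows are partitioned into clusters $C_1,\dots,C_{K_R}$ of sizes $n_k$, and the columns into clusters $E_1,\dots,E_{K_C}$ of sizes $m_l$. The smallest sizes are $n_{\min}$ and $m_{\min}$. The signal is $M_{ij}=c_{k,l}\in(0,1)$ for $i\in C_k$, $j\in E_l$. Put $c_{\max}:=\max_{k,l}c_{k,l}$ and

$$
\Delta_r:=\min_{k\ne k'}\max_l|c_{k,l}-c_{k',l}|,\qquad
\Delta_c:=\min_{l\ne l'}\max_k|c_{k,l}-c_{k,l'}|.
$$

For the bounds to be defined, we take $K_R,K_C\ge2$ and $\Delta_r,\Delta_c>0$.

The row membership matrix $U^\star$ has entry $1/n_k$ when both indices lie in $C_k$, and is zero between different clusters. The column membership matrix $V^\star$ is defined likewise. Both are orthogonal projections, and $U^\star M=M=MV^\star$.

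### 2.2 SDP relaxation and its low-rank form

Write $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, and let $\|\cdot\|_2$ denote the spectral norm. The relaxation maximizes

$$F(U,V):=\operatorname{Tr}(X^\top UXV)=\langle X,UXV\rangle$$

over the sets of symmetric matrices

$$
\begin{aligned}
\mathbb S_U&:=\{U\in\mathbb R^{n\times n}: U\succeq0,\ U\ge0,\ U\mathbf 1=\mathbf 1,\ \operatorname{Tr}U=K_R\},\\
\mathbb S_V&:=\{V\in\mathbb R^{m\times m}: V\succeq0,\ V\ge0,\ V\mathbf 1=\mathbf 1,\ \operatorname{Tr}V=K_C\}.
\end{aligned}
$$

The low-rank form uses the subsets $\mathbb D_U\subseteq\mathbb S_U$ and $\mathbb D_V\subseteq\mathbb S_V$ of matrices $Y^\top Y$, where $Y\ge0$ has $r_U\ge K_R$ or $r_V\ge K_C$ rows, respectively. These subsets contain $U^\star$ and $V^\star$: take the normalized cluster indicators as the nonzero rows of $Y$.

## 3 Algorithm: alternating SDP

Let $(\mathcal U,\mathcal V)$ be either $(\mathbb S_U,\mathbb S_V)$ or $(\mathbb D_U,\mathbb D_V)$. Starting from $V_0=I$, the algorithm of Anonymous (n.d.) computes

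$$
U_p\in\arg\max_{U\in\mathcal U}F(U,V_{p-1}),\qquad
V_p\in\arg\max_{V\in\mathcal V}F(U_p,V),\qquad p\ge1. \tag{1}
$$

As in the original theorem, the numbers of clusters are the true ones and each subproblem is solved exactly. Ties may be broken arbitrarily.

## 4 Theoretical properties

### 4.1 Analysis for an arbitrary noise matrix

Define the objective gap, which may have either sign, and the noise scale by

$$G(U,V):=F(U^\star,V^\star)-F(U,V),\qquad \varepsilon:=\sqrt{K_R}\,\|N\|_2 .$$

**Property 1.** *Let $N$ be any real $n\times m$ matrix.*

1. *Every $(U,V)\in\mathbb S_U\times\mathbb S_V$ satisfies $G(U,V)+3\varepsilon^2\ge0$ and*
$$
\max\big\{\Delta_r\|U^\star-U\|_{\mathsf F},\ \Delta_c\|V^\star-V\|_{\mathsf F}\big\}
\le\frac{2\big(\sqrt{G(U,V)+3\varepsilon^2}+\sqrt2\,\varepsilon\big)}{\sqrt{n_{\min}m_{\min}}}. \tag{2}
$$
2. *The iterates (1) satisfy $G(U_p,V_p)\le\varepsilon^2$ for all $p\ge1$.*

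*Proof.* The argument is in Appendix A. □

Since $2(2+\sqrt2)<7$, the two parts together give

$$
\max\big\{\Delta_r\|U^\star-U_p\|_{\mathsf F},\ \Delta_c\|V^\star-V_p\|_{\mathsf F}\big\}
\le\frac{7\varepsilon}{\sqrt{n_{\min}m_{\min}}},\qquad p\ge1. \tag{3}
$$

In particular, the first iteration is exact when $N=0$.

### 4.2 Analysis for random noise: the $p$-step error

For $0<\eta<1$, set

$$
s:=\sqrt n+\sqrt m+\sqrt{2\ln(2/\eta)},\qquad
\gamma:=\frac{n}{n_{\min}}\sqrt{\frac{m}{m_{\min}}}\;\frac{s}{\sqrt{\min(n,m)}},
$$

$$
\delta_r:=\frac{\sigma\max(c_{\max},\sigma)}{\Delta_r^2},\qquad
\delta_c:=\frac{\sigma\max(c_{\max},\sigma)}{\Delta_c^2}.
$$

Inequalities (4) and (5) below are Theorem 3 of Anonymous (n.d.), with explicit constants.

**Theorem 1.** *Let the $N_{ij}$ be independent $\mathcal N(0,\sigma^2)$ variables, and put $\alpha_U=\alpha_V=3\gamma^2$ and $\beta_U=\beta_V=2\sqrt2\,\gamma$. With probability at least $1-\eta$, the iterates (1) satisfy*

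$$
\|U^\star-U_p\|_{\mathsf F}\le2\left(\frac{F(U^\star,V^\star)-F(U_p,V_{p-1})}{n_{\min}m_{\min}\Delta_r^2}+\frac{\alpha_U}{n}\delta_r\delta_c\right)^{1/2}+\frac{\beta_U}{\sqrt n}\delta_r\qquad\forall p\ge2, \tag{4}
$$

$$
\|V^\star-V_p\|_{\mathsf F}\le2\left(\frac{F(U^\star,V^\star)-F(U_p,V_p)}{n_{\min}m_{\min}\Delta_c^2}+\frac{\alpha_V}{m}\delta_r\delta_c\right)^{1/2}+\frac{\beta_V}{\sqrt m}\delta_c\qquad\forall p\ge1, \tag{5}
$$

*and both radicands are nonnegative. On the same event,*

$$
\|U^\star-U_p\|_{\mathsf F}\le\frac{7\gamma\sigma}{\Delta_r\sqrt n},\qquad
\|V^\star-V_p\|_{\mathsf F}\le\frac{7\gamma\sigma}{\Delta_c\sqrt m}\qquad\forall p\ge1. \tag{6}
$$

*If instead the $X_{ij}$ are independent Bernoulli variables with means $M_{ij}$, the same conclusions hold with $\sigma:=3$.*

*Proof.* Appendix B deduces this from Property 1. □

**Remark 1.** The original statement lets the constants depend on $n/n_{\min}$, $m/m_{\min}$, $n/m$, $\eta$ and the ratio of $\delta_r$ to $\delta_c$. Our bounds increase with $\gamma$, and

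$$
\gamma\le\frac{n}{n_{\min}}\sqrt{\frac{m}{m_{\min}}}\Big(1+\sqrt{\max(n/m,\,m/n)}+\sqrt{2\ln(2/\eta)}\Big).
$$

So the first four parameters suffice. Moreover, if $n/n_{\min}$, $m/m_{\min}$ and $n/m$ are $\Theta(1)$ and $\ln(2/\eta)=O(\sqrt{mn})$, the definition of $\gamma$ gives $\gamma=\Theta(1)$. Then (6) yields the rates $O(1/\sqrt n)$ and $O(1/\sqrt m)$ of Remarks 3 and 5 of Anonymous (n.d.).

**Remark 2.** The original one-step estimate (Theorem 2 there) is now a consequence. It reads $\|U^\star-U_1\|_{\mathsf F}\le\alpha_0\delta_r/\sqrt n$, where $\alpha_0=4\sqrt{mn}\,s(s+2\sqrt n)/(n_{\min}m_{\min})$. It follows from (3) on the event $\|N\|_2\le\sigma s$, because $\sigma/\Delta_r\le\delta_r$ and $\alpha_0/\sqrt n\ge12\sqrt{K_R}\,s/\sqrt{n_{\min}m_{\min}}$.

## 5 Conclusion

The error bound for alternating SDP bi-clustering is a property of the objective: every feasible pair that scores almost as well as the truth is close to the truth. The algorithm reaches such a score in its first iteration and never loses it. Randomness is used only to bound $\|N\|_2$, so the argument applies to any noise model in which this norm can be controlled.

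## References

Brendan P. W. Ames. Guaranteed clustering and biclustering via semidefinite programming. *Mathematical Programming*, 147(1–2):429–465, 2014.

Anonymous. Efficient block bi-clustering by alternating semidefinite programming relaxation. Manuscript under double-blind review, n.d.

Pranjal Awasthi and Or Sheffet. Improved spectral-norm bounds for clustering. In *APPROX-RANDOM*, 2012. arXiv:1206.3204.

Yizong Cheng and George M. Church. Biclustering of expression data. In *ISMB*, volume 8, pp. 93–103, 2000.

Olivier Guédon and Roman Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165:1025–1049, 2016.

Frank McSherry. Spectral partitioning of random graphs. In *FOCS*, pp. 529–537, 2001.

Marina Meilă and Hanyu Zhang. Distribution free optimality intervals for clustering. arXiv:2107.14442, 2021.

Dustin G. Mixon, Soledad Villar, and Rachel Ward. Clustering subgaussian mixtures by semidefinite programming. *Information and Inference*, 6(4):389–415, 2017.

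Jiming Peng and Yu Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM Journal on Optimization*, 18(1):186–205, 2007.

Roman Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, pp. 210–268. Cambridge University Press, 2012.

## A Proof of Property 1

Feasible matrices are positive semidefinite and stochastic, so their eigenvalues lie in $[0,1]$. For $U\in\mathbb S_U$, $Z\in\mathbb R^{n\times m}$ and $0\preceq W\preceq I$, we have

$$0\le\langle Z,UZW\rangle\le\langle Z,UZ\rangle\le K_R\|Z\|_2^2. \tag{7}$$

The first two inequalities hold because $Z^\top UZ\succeq0$. The last holds because $ZZ^\top\preceq\|Z\|_2^2I$ and $\operatorname{Tr}U=K_R$.

*Proof of part 1.* Let $D:=M-UMV$. The map $T:Z\mapsto Z-UZV$ is self-adjoint, with eigenvalues $1-\lambda_i(U)\lambda_j(V)\in[0,1]$. Hence $T^2\preceq T$, and we may define $d\ge0$ by

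$$d^2:=\langle M,D\rangle\ge\|D\|_{\mathsf F}^2. \tag{8}$$

We first bound the errors by $d$. Let $w$ be the sum of $U_{ij}$ over all ordered pairs $(i,j)$ in different row clusters. Since $\|U\|_{\mathsf F}^2\le\operatorname{Tr}U=K_R=\|U^\star\|_{\mathsf F}^2$ and the rows of $U$ sum to one,

$$
\|U^\star-U\|_{\mathsf F}^2\le2K_R-2\langle U^\star,U\rangle
=\sum_k\frac2{n_k}\sum_{i\in C_k,\ j\notin C_k}U_{ij}\le\frac{2w}{n_{\min}}. \tag{9}
$$

Rows $M_{i\cdot}$ and $M_{j\cdot}$ from different clusters differ by at least $\Delta_r$ in at least $m_{\min}$ coordinates. By (7), and because $U$ is symmetric and stochastic,

$$
d^2\ge\langle M,M-UM\rangle=\frac12\sum_{i,j}U_{ij}\|M_{i\cdot}-M_{j\cdot}\|^2\ge\frac12\,m_{\min}\Delta_r^2\,w. \tag{10}
$$

Transposing the problem exchanges the roles of $U$ and $V$ and leaves $d$ unchanged. Thus (9) and (10) give

$$
\max\big\{\Delta_r\|U^\star-U\|_{\mathsf F},\ \Delta_c\|V^\star-V\|_{\mathsf F}\big\}\le\frac{2d}{\sqrt{n_{\min}m_{\min}}}. \tag{11}
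$$

We next bound $d$. The matrix $M$ has $K_R$ distinct rows, so $D=M-UMV$ has rank at most $2K_R$. By Cauchy–Schwarz and (8), its singular values sum to at most $\sqrt{2K_R}\,d$. Therefore $|\langle N,D\rangle|\le\sqrt2\,\varepsilon d$. Expand $X=M+N$ in $G$, use $U^\star MV^\star=M$, and apply (7) to the two terms that are quadratic in $N$:

$$
\begin{aligned}
G(U,V)&=d^2+2\langle N,D\rangle+\langle N,U^\star NV^\star\rangle-\langle N,UNV\rangle\\
&\ge d^2-2\sqrt2\,\varepsilon d-\varepsilon^2
=(d-\sqrt2\,\varepsilon)^2-3\varepsilon^2 .
\end{aligned}\tag{12}
$$

So $G(U,V)+3\varepsilon^2\ge0$ and $d\le\sqrt{G(U,V)+3\varepsilon^2}+\sqrt2\,\varepsilon$. Inserting this in (11) proves (2). □

*Proof of part 2.* Since $M(I-V^\star)=0$, every $U\in\mathbb S_U$ satisfies

$$F(U,I)-F(U,V^\star)=\langle N,UN(I-V^\star)\rangle\in[0,\varepsilon^2], \tag{13}$$

where the inclusion is (7) with $W=I-V^\star$. Combining (13) with the optimality of $U_1$ and $V_1$,

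$$F(U^\star,V^\star)\le F(U^\star,I)\le F(U_1,I)\le F(U_1,V^\star)+\varepsilon^2\le F(U_1,V_1)+\varepsilon^2 .$$

Later updates cannot decrease $F$, because the matrix being replaced is itself a candidate in (1). □

## B Proof of Theorem 1

*Proof.* Suppose that $\|N\|_2\le\sigma s$. Since $K_R\le n/n_{\min}$,

$$
\frac{\varepsilon}{\sqrt{n_{\min}m_{\min}}}\le\frac{n}{n_{\min}}\sqrt{\frac m{m_{\min}}}\,\frac{\sigma s}{\sqrt{nm}}=\frac{\gamma\sigma}{\sqrt{\max(n,m)}} .
$$

Then (3) gives (6). Likewise, (2) gives, for every feasible pair,

$$
\|U^\star-U\|_{\mathsf F}\le2\left(\frac{G(U,V)}{n_{\min}m_{\min}\Delta_r^2}+\frac{3\gamma^2}{n}\frac{\sigma^2}{\Delta_r^2}\right)^{1/2}+\frac{2\sqrt2\,\gamma}{\sqrt n}\frac{\sigma}{\Delta_r},
$$

with a nonnegative radicand. Because $\Delta_r,\Delta_c\le c_{\max}$, we have $\sigma/\Delta_r\le\delta_r$ and $\sigma^2/\Delta_r^2\le\delta_r\delta_c$. Taking $(U,V)=(U_p,V_{p-1})$, which is feasible for $p\ge2$, proves (4). The same substitution in the column bound of (2), at $(U_p,V_p)$, proves (5).

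It remains to check that $\|N\|_2\le\sigma s$ with probability at least $1-\eta$. For Gaussian noise, take $t=\sqrt{2\ln(2/\eta)}$ in the standard estimate (Vershynin, 2012, Corollary 5.35)

$$\Pr\big\{\|N\|_2>\sigma(\sqrt n+\sqrt m+t)\big\}\le2e^{-t^2/2},\qquad t\ge0 .$$

For Bernoulli data we use the usual net argument. The unit spheres of $\mathbb R^n$ and $\mathbb R^m$ have $1/4$-nets of sizes at most $9^n$ and $9^m$ (Vershynin, 2012, Lemma 5.2). Approximating the top singular vectors by net points shows that $\|N\|_2\le2\max x^\top Ny$, with $x$ and $y$ ranging over the nets. Each $N_{ij}$ is centered and lies in an interval of length one, so Hoeffding's inequality gives $\Pr\{x^\top Ny>t\}\le e^{-2t^2}$ for unit vectors $x,y$. Since $s^2\ge n+m+2\ln(2/\eta)$, a union bound yields

$$\Pr\{\|N\|_2>3s\}\le9^{n+m}e^{-9s^2/2}\le\eta .\qquad\square$$
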